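# Near-Linear Time Local Polynomial Estimation by Sorting and Cumulative Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Du (2018) showed that box-kernel local polynomial estimates, for $n$ training points and $s$ testing points in dimension $d$, can be computed exactly in $O((n+s)\log^d n)$ time and $O(n\log^d n)$ space. We give a short proof of this result. One telescoping identity writes the sum over any box as a signed combination of ordinary cumulative sums, taken in $O(\log^{d-1}n)$ fixed orderings of the data. The proof uses no tree, recursion, recurrence or hash function. Its bounds are deterministic, and the space drops to $O(n\log^{d-1}n)$.

## 1 Introduction

Local polynomial fitting is a standard way to estimate a function without a parametric model (Fan and Gijbels 1996). In *regression*, one observes points $X_1,\dots,X_n\in\mathbb R^d$ with responses $Y_i=m_0(X_i)+\xi_i$ and estimates $m_0$. In *density estimation*, the $X_i$ are drawn from an unknown density $f_0$, which is the target. Every testing point has its own least-squares problem, so direct evaluation at $s$ points takes time of order $ns$.

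For $d=1$, sorting and running sums remove this cost (Seifert et al. 1994). For the box kernel in any fixed dimension, Wang, Wu and Du (2018) reached $O((n+s)\log^d n)$ time by storing multi-dimensional binary indexed trees (Fenwick 1994) in hash tables.

The underlying task is to add up weights over axis-parallel boxes, so computational geometry supplies other proofs. One can use range trees (Lueker 1978, Bentley 1979), or the divide-and-conquer method of Bentley (1980), which Langrené and Warin (2021) applied to kernel estimators. The most elementary alternative we know, and the closest to ours, is due to Sroka and Tyszkiewicz (2023). They encode data points and queries by two different families of binary prefixes, and match them by sorting and segmented sums.

Each of these proofs introduces a multivariate mechanism that needs its own analysis. This suggests the following question.

**Question 1.** *Can the multivariate bound be obtained just by running the univariate algorithm on a few reorderings of the data?*

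We show that it can. The whole computation is the closed formula (5) below, and its cost is found by counting terms.

The contribution is the proof, since the bounds themselves also follow from the geometric methods above. Ranks, binary subdivision, and the separate treatment of the last coordinate are borrowed from that literature. Section 5 gives a detailed comparison.

## 2 Local polynomial regression

Fix a dimension $d\ge1$ and a degree $k\ge0$. For a testing point $z$ and a bandwidth $h>0$, let $B(z,h)=\{x:\|x-z\|_\infty\le h/2\}$. The box-kernel fit is

$$
\hat g\in\arg\min_{\deg g\le k}\ \sum_{X_i\in B(z,h)}\big(Y_i-g(X_i)\big)^2, \tag{1}
$$

and the regression estimate is $\hat m_n(z)=\hat g(z)$. If the minimizer is not unique, any minimizer may be used.

For density estimation (Cattaneo, Jansson and Ma 2020), take $k\ge d$ and use as responses the values of the empirical distribution function,

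$$
Y_i=\frac1n\,\#\{t: X_{tj}\le X_{ij}\text{ for all }j\}. \tag{2}
$$

The estimate is then $\hat f_n(z)=\partial_1\cdots\partial_d\,\hat g(z)$.

As in Wang, Wu and Du (2018), $d$ and $k$ are constants. Arithmetic and comparisons on real numbers, and the usual operations on $O(\log n)$-bit integers, have unit cost. We assume $n\ge2$ and nothing else about the data. In particular, ties are allowed.

## 3 The method

This section proves the following result.

**Theorem 1.** *A deterministic algorithm preprocesses the training data in $O(n\log^d n)$ time and $O(n\log^{d-1}n)$ space. Given any $z$ and $h$, it then computes $\hat m_n(z)$ or $\hat f_n(z)$ exactly in $O(\log^d n)$ time. Hence $s$ testing points, each with its own bandwidth, take $O((n+s)\log^d n)$ time in total.*

We first reduce the problem to box sums and recall the univariate algorithm. We then pass to ranks and prove the formula.

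### 3.1 Sufficient statistics

Let $\varphi(x)$ be the vector of monomials of degree at most $k$. Give the $i$th point the weight

$$
w_i=\big(\varphi(X_i)\varphi(X_i)^\top,\ Y_i\,\varphi(X_i)\big),
$$

an array of constant size. For a product of intervals $B$, put $S(B)=\sum_{X_i\in B}w_i$.

If $S(B(z,h))=(A,v)$, then $\theta^\top\varphi$ minimizes (1) exactly when $A\theta=v$. Solving these normal equations, and evaluating or differentiating the polynomial at $z$, takes constant time. The responses (2) are box sums as well, with weights $1/n$ and $B=\prod_j(-\infty,X_{ij}]$. So it suffices to compute $S(B)$ for arbitrary weights and boxes.

### 3.2 The univariate case

Suppose each point has a *key* in a totally ordered set. Sort the points by key and store the cumulative sums of their weights. We call the result a *table*. It takes $O(n\log n)$ time to build and $O(n)$ space to store. One binary search then gives the total weight of the points whose key is strictly below any given key.

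For $d=1$, a box sum is the difference of two such totals. Tables are the only data structure we use.

### 3.3 Passing to ranks

Sort the data in each coordinate $j$, breaking ties arbitrarily. Let $r_{ij}\in\{0,\dots,n-1\}$ be the position of $X_{ij}$. The values lying in any given interval occupy consecutive positions. So $2d$ binary searches turn a box $B$ into integers $0\le a_j\le b_j\le n$ such that

$$
X_i\in B\iff a_j\le r_{ij}<b_j\ \text{ for all }j. \tag{3}
$$

For $\nu\in\{0,1\}^d$, define the corner $c^\nu$ by $c^\nu_j=b_j$ if $\nu_j=0$ and $c^\nu_j=a_j$ if $\nu_j=1$. Write $|\nu|=\sum_j\nu_j$.

### 3.4 A telescoping formula for box sums

Let $L=\lceil\log_2(n+1)\rceil$. For an integer $0\le c<2^L$, call $[c]_l=\lfloor c/2^l\rfloor$ the *cell* of $c$ at level $l$. Let $\beta_l(c)=[c]_l\bmod 2$ be its $l$th binary digit, set $\beta_{-1}(c)=0$, and define

$$
\varepsilon_l(c)=\beta_{l-1}(c)-\beta_l(c)\in\{-1,0,1\}.
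$$

The idea is that, once $c$ is known, whether $r<c$ depends only on the first level at which $r$ and $c$ share a cell.

**Lemma 1.** *For integers $0\le r,c<2^L$,*

$$
\mathbb I[r<c]=\sum_{l=0}^{L}\varepsilon_l(c)\ \mathbb I\big[\,[r]_l=[c]_l\,\big]. \tag{4}
$$

*Proof.* The cells agree exactly at the levels $m,m+1,\dots,L$, for some $0\le m\le L$. The sum therefore telescopes to $\beta_{m-1}(c)-\beta_L(c)=\beta_{m-1}(c)$. If $m=0$, then $r=c$ and both sides vanish. Otherwise $m-1$ is the highest digit at which $r$ and $c$ differ, so $r<c$ exactly when $\beta_{m-1}(c)=1$. ∎

For $\lambda\in\Lambda=\{0,\dots,L\}^{d-1}$ and $c\in\{0,\dots,n\}^d$, define a key and a sign:

$$
\pi_\lambda(c)=\big([c_1]_{\lambda_1},\dots,[c_{d-1}]_{\lambda_{d-1}},\,c_d\big),
\qquad
\varepsilon_\lambda(c)=\prod_{j<d}\varepsilon_{\lambda_j}(c_j).
$$

Order the keys lexicographically. Let $G_\lambda(c)$ be the total weight of the points with $\pi_\lambda(r_i)<\pi_\lambda(c)$. This is one look-up in the table with keys $\pi_\lambda(r_i)$.

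**Lemma 2.** *For every box $B$,*

$$
S(B)=\sum_{\lambda\in\Lambda}\ \sum_{\nu\in\{0,1\}^d}(-1)^{|\nu|}\,\varepsilon_\lambda(c^\nu)\,G_\lambda(c^\nu). \tag{5}
$$

*Proof.* We find the coefficient of $w_i$ on the right, writing $r=r_i$. Pair the corners that differ only in $\nu_d$. The two corners in a pair have the same $\varepsilon_\lambda$, and their keys have the form $(p,b_d)$ and $(p,a_d)$. A key is below the first but not below the second exactly when it begins with $p$ and its last entry lies in $[a_d,b_d)$. Summing over $\lambda$ and $\nu_1,\dots,\nu_{d-1}$, the coefficient factors as

$$
\mathbb I[a_d\le r_d<b_d]\ \prod_{j<d}\ \sum_{l=0}^L\Big(\varepsilon_l(b_j)\,\mathbb I\big[[r_j]_l=[b_j]_l\big]-\varepsilon_l(a_j)\,\mathbb I\big[[r_j]_l=[a_j]_l\big]\Big).
$$

By Lemma 1, the $j$th factor is $\mathbb I[r_j<b_j]-\mathbb I[r_j<a_j]=\mathbb I[a_j\le r_j<b_j]$. By (3), the coefficient is $\mathbb I[X_i\in B]$. ∎

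### 3.5 Time and space complexity

> **Algorithm 1.**
>
> *Preprocessing.*
> 1. Compute the weights $w_i$ and the ranks $r_i$.
> 2. For each $\lambda\in\Lambda$, build the table with keys $\pi_\lambda(r_i)$.
>
> *Estimate at $(z,h)$.*
>
> 3. Find the corners of $B(z,h)$ by binary search.
> 4. Evaluate (5) and solve the normal equations.

*Proof of Theorem 1.* Correctness follows from Lemma 2 and Section 3.1. Preprocessing consists of $d+(L+1)^{d-1}$ sorts of $n$ items, together with their cumulative sums. This takes $O(n\log^d n)$ time and $O(n\log^{d-1}n)$ space.

An estimate takes $2d+2^d(L+1)^{d-1}$ binary searches, each with constant additional work, for a total of $O(\log^d n)$ time. For density estimation, a preliminary run with $n$ boxes computes the responses (2) within the preprocessing bounds. ∎

## 4 A numerical example

We report no timing experiments, but the following case can be checked by hand. Take $d=2$ and $n=7$, so that $L=3$. Name the points $0,\dots,6$ by their first rank, and let their second ranks be $3,0,5,2,6,1,4$. The box $[2,5)\times[1,6)$ in rank coordinates contains points $2$ and $3$.

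In each ordering, a pair of corners cuts out one run of consecutive points.

| $\lambda$ | Ordering | $\varepsilon_\lambda(5)$ | Run for $b_1=5$ | $\varepsilon_\lambda(2)$ | Run for $a_1=2$ |
|---|---|---|---|---|---|
| 0 | 0 1 2 3 4 5 6 | $-1$ | 5 | $0$ | not needed |
| 1 | 1 0 3 2 5 4 6 | $+1$ | 5 | $-1$ | 3 2 |
| 2 | 1 3 0 2 5 6 4 | $-1$ | 5 6 | $+1$ | 3 0 2 |
| 3 | 1 5 3 0 6 2 4 | $+1$ | 5 3 0 6 2 | $0$ | not needed |

The signed runs add up to $w_0+w_2+w_3$ for $b_1$ and to $w_0$ for $a_1$. Their difference is $w_2+w_3$, as required.

## 5 Discussion

**Comparison with earlier proofs.** All the proofs reduce the estimates to box sums, and all use binary subdivision. They differ in what must be verified after that.

| Approach | What must be verified | Testing points one at a time? |
|---|---|---|
| Wang, Wu and Du | Agreement of update and query paths, sparsity, hash independence, collision bounds | Yes, in expected time |
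| Range trees | Decomposition into canonical nodes, induction on $d$, recurrences for size and time | Yes |
| Divide-and-conquer | Median splits with ties, a recurrence in both $n$ and $d$ | No |
| Sroka and Tyszkiewicz | Unique matching of two prefix encodings, an expanded list with a tie rule, segmented sums, regrouping by query | No |
| This paper | One telescoping sum, multiplied over the coordinates | Yes |

The margin is narrowest over Sroka and Tyszkiewicz (2023). Some of their bookkeeping serves their parallel model, and their dominance algorithm needs no subtraction. Box sums obtained from corners use subtraction anyway, and we take further advantage of it. In (4), a corner refers only to cells that *contain it*. Training points and corners therefore share a single key map, and nothing has to be matched or segmented. The same four-step algorithm answers testing points one at a time and, with its loops exchanged, runs in linear space.

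**Origin of the identity.** Lemma 1 is the usual dyadic decomposition of $[0,c)$ after summation by parts, and our tables correspond to the levels of a range tree. The numbers $\varepsilon_l(c)$ are the signed digits of Booth (1951): summing (4) over $r$ gives his recoding $c=\sum_l\varepsilon_l(c)2^l$. Related work answers box queries from wavelet coefficients (Schmidt and Shahabi 2002) or from several overlapping histograms (Cormode, Garofalakis and Shekelyan 2021). We do not know an earlier statement of (5).

**Linear space and faster batches.** The terms of (5) for different $\lambda$ can be computed separately. This recovers the bounds of divide-and-conquer without any recursion.

**Corollary 1.** *If the testing points are given in advance, all estimates can be computed in $O((n+s)\log^{\max(1,d-1)}n)$ time, using $O(n)$ space besides input and output.*

*Proof.* Split the boxes into $\lceil s/n\rceil$ batches of at most $n$. For a batch, find all corners in $O(n\log n)$ time. Then, for each $\lambda$, list the keys of the corners followed by the keys of the training points. All entries lie in $\{0,\dots,n\}$, so $d$ passes of stable counting sort order this list in $O(n)$ time. By stability, corners precede training points with the same key.

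One running sum now gives every required $G_\lambda(c)$. Add these terms to (5) and reuse the memory for the next $\lambda$. A batch costs $O(n\log n+n\log^{d-1}n)$ time. The responses (2) form one extra batch, processed first. ∎

**Growing training sets.** Theorem 1, like the main result of Wang, Wu and Du, concerns a fixed training set. They also remark that training points can be added later, which presupposes that the ranks of those points are available. Under that assumption, Lemma 1 gives the same capability.

Applied in all $d$ coordinates, it writes $S(B)$ as a signed sum of cell totals in $(L+1)^d$ grids, with $2^d$ cells read from each grid. A new point changes one total per grid. If the totals are kept in a hash table, insertions and estimates of $m_0$ both take $O(\log^d n)$ expected time.

**Rounding.** Exactness refers to the arithmetic model of Section 2. Formula (5) subtracts cumulative sums, so cancellation can occur in floating point. We have not analyzed this error.

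## 6 Conclusion

A box sum in $d$ dimensions is a signed combination of univariate cumulative sums in $O(\log^{d-1}n)$ fixed orderings of the data. Sorting and binary search therefore suffice to prove the theorem of Wang, Wu and Du for both regression and density estimation, with worst-case guarantees and less space.
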